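# Properly Learning DNF with Similarity Queries: How Many Examples Must Be Compared?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the similarity queries of Yang, Blum and Carbonell, which ask how many terms of a target DNF are satisfied by all of a given set of sampled examples. Queries on sets of unbounded size are known to make DNF properly learnable under every distribution. We ask how large the sets have to be, and how large a DNF the learner must output when they are small.

For pairs, we show that the required hypothesis size is quasi-polynomial. Under any distribution, pair queries suffice to learn a $t$-term DNF on $n$ variables by a DNF of size $n^{O(\log t)}$, in comparable time. Conversely, unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time learner can even weakly learn $n$-term DNF by a DNF with $n^{(\log n)^{1/50}}$ terms.

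The lower bound persists when a query may compare $(\log n)^{1/50}$ examples, whereas comparing $\lfloor\log t\rfloor+2$ examples yields a $t$-term hypothesis in polynomial time. Under the same assumption, the arity needed for efficient proper learning is therefore $(\log n)^{\Theta(1)}$. If the oracle reports only whether a common term exists, even arity $2^{(\log n)^{1/50}}$ is insufficient.

**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Proper Learning, DNF, Similarity Queries, Matrix Rank

## 1. INTRODUCTION

Imagine an insurer that wants to turn the judgment of its auditors into a written rulebook. A claim is to be flagged when it meets all the conditions of at least one rule, so the rulebook is a DNF formula. The auditors cannot dictate their rules. However, when shown a few past claims side by side, they can say how many grounds for suspicion those claims share. An accurate classifier of some other form would not serve the insurer, who has to publish the rules. How many claims must an auditor look at together?

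Yang, Blum and Carbonell [YBC13] introduced this kind of query and studied two extremes. With pairs, they properly learn several subclasses of DNF. With arbitrarily large sets, they properly learn every DNF under every distribution. We consider the range in between, and ask for the smallest arity at which proper learning becomes efficient.

There is reason to hope that pairs are enough. The classical hardness proofs for proper learning take the terms of the target to be the color classes of a graph, and a pair query reveals whether two vertices have the same color. More generally, any reduction must supply the exact Gram matrix of the terms without knowing them, and that matrix has rank at most $t$ however large the sample is.

We show that low rank does help the learner, who can always find a DNF of quasi-polynomial size. We also show that polynomial size is out of reach. The terms can encode the solution to an NP-hard problem while all their low-order intersection counts are independent of that solution.

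### 1.1 Model

The target is a DNF $f=T_1\vee\dots\vee T_t$ over $\{0,1\}^n$. We treat terms as $\{0,1\}$-valued and, as in [YBC13], allow redundant terms. The learner knows $n$ and a bound $t$, and receives labeled examples drawn independently from an arbitrary distribution.

A *numerical query of arity $k$* names a nonempty set $Q$ of at most $k$ examples from the sample. Its answer is
$$K(Q)=\big|\{i: T_i(x)=1\text{ for all }x\in Q\}\big|.$$
A *boolean query* reveals only whether $K(Q)>0$. The learner cannot query points that it constructs itself.

The goal is to output, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. The learner is *proper* if its hypothesis is a DNF, with any number of terms.

Logarithms are base 2. Quasi-polynomial means $2^{(\log n)^{O(1)}}$, and RQP denotes randomized quasi-polynomial time with one-sided error. The *most specific conjunction* of a nonempty set of examples consists of all the literals that every one of them satisfies. We use the Occam bound [BEHW87]: with probability $1-\delta$, every $s$-term DNF consistent with $O((sn+\log(1/\delta))/\epsilon)$ random examples has error at most $\epsilon$.

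### 1.2 Related Work

The closest work is [YBC13]. Under arbitrary distributions, their pair queries properly learn formulas with $O(\log n)$ terms, with $O(\log n)$ relevant variables, with $O(1)$ terms satisfied per example, or with no term redundant on the sample. They show that learning with boolean or *approximate* numerical pair queries is as hard as learning with no queries. They give no lower bound for exact counts, and we know of none elsewhere.

Without queries, Pitt and Valiant [PV88] proved that it is NP-hard to learn $t$-term DNF by $t$-term DNF. Alekhnovich et al. [ABF+08] extended this to DNF hypotheses of any polynomial size, and gave a proper algorithm running in time $2^{\tilde O(\sqrt n)}$. Feldman [Fel09] proved hardness with membership queries, and Khot and Saket [KS08] proved hardness of weak learning by a constant number of terms. Cavalar et al. [CdRGS26] recently proved hardness of learning by monotone circuits. None of these reductions has to answer similarity queries.

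Kueng and Tropp [KT19] recover binary vectors from the sum of their outer products when their pairwise entrywise products are linearly independent. Boix-Adserà [Boi24] extracts a decision tree from a representation in which its nodes are linear functions. Our algorithms require no such structure in the target.

### 1.3 Our Results

The table summarizes our results for $n$-term DNF under arbitrary distributions. The lower bounds apply to all quasi-polynomial time learners and assume $\mathrm{NP}\not\subseteq\mathrm{RQP}$.

| Query | Arity | Terms in the hypothesis | Theorem |
|---|---|---|---|
| numerical | $2$ | $n^{O(\log n)}$ suffice | 3.2 |
| numerical | up to $(\log n)^{1/50}$ | more than $n^{(\log n)^{1/50}}$ needed | 2.1 |
| numerical | $\lfloor\log n\rfloor+2$ | $n$ suffice, in polynomial time | 4.1 |
| boolean | up to $2^{(\log n)^{1/50}}$ | more than $n^{(\log n)^{1/50}}$ needed | 2.2 |

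The main result is Theorem 2.1. In its proof, an example points to several bits of a probabilistically checkable proof. A term masks those bits and applies a fixed Boolean function to them. The function has low degree, so summing over a small family of masks removes all trace of the proof from the counts. It also has no short certificates, and from this we show that a useful conjunction can exist only if a proof does.

The constant $1/50$ is not optimized, and our upper and lower exponents do not match. The lower bounds concern DNF hypotheses only and say nothing about improper learning.

## 2. HARDNESS RESULTS

**THEOREM 2.1.** *Fix $\xi>0$. Suppose that a quasi-polynomial time algorithm, using numerical queries of arity at most $(\log n)^{1/50}$, has the following guarantee for all large $n$. For every monotone $n$-term DNF on $n$ variables and every distribution, with probability at least $1/2$ it outputs a DNF with at most $n^{(\log n)^{1/50}}$ terms and error at most $1/2-\xi$. Then $\mathrm{NP}\subseteq\mathrm{RQP}$.*

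**THEOREM 2.2.** *The same holds for boolean queries of arity at most $2^{(\log n)^{1/50}}$.*

In particular, unless $\mathrm{NP}\subseteq\mathrm{RQP}$, DNF is not properly learnable in polynomial time with numerical queries of any constant arity. Both theorems come from one construction. Throughout this section, $\gamma=\xi/2$.

### 2.1 A useful tool: Refuting a proof from a small part of it

A *label cover instance* consists of a biregular bipartite graph $(V,W,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$. We use the following standard consequence of the PCP theorem and parallel repetition.

**FACT 2.3** ([AS98, ALM+98, Raz98]; see [Fei98] for regularity). *Given a 3CNF $\varphi$ of size $N$ and $s\in(0,1/2)$, one can construct in time $N^{O(\log(1/s))}$ a label cover instance with alphabets of size $(1/s)^{O(1)}$ and the following properties. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than an $s$ fraction of the edges.*

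Identify $\Sigma$ with a subset of $\mathbb F_2^b$, where $b=\lceil\log|\Sigma|\rceil$, and let $U=V\times\mathbb F_2^b$. A labeling $\lambda$ of some or all of $V$ has the Hadamard encoding
$$\chi_\lambda(v,a)=\langle a,\lambda(v)\rangle\in\{0,1\},$$
defined wherever $\lambda(v)$ is.

A *test* is an ordered pair of edges $e=(v,w)$ and $e'=(v',w)$ with the same right endpoint. Its *vertices* are $v$ and $v'$. A labeling $\lambda$ of these vertices *passes* if $\pi_e(\lambda(v))=\pi_{e'}(\lambda(v'))$.

Let $\psi:A\to\{0,1\}$ be a function on a subset $A\subseteq U$. A test *refutes* $\psi$ if, for every passing labeling $\lambda$ of its vertices, $\chi_\lambda$ and $\psi$ differ at a point where both are defined.

**LEMMA 2.4.** *Suppose that $\varphi$ is unsatisfiable and $s=\tau^4/32$. If $|A|\ge\tau|U|$, then every $\psi:A\to\{0,1\}$ is refuted by at least a $\tau^2/8$ fraction of the tests.*

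PROOF. Call $v$ *heavy* if $(v,a)\in A$ for at least a $\tau/2$ fraction of the vectors $a$. At least a $\tau/2$ fraction of $V$ is heavy. By biregularity and Jensen's inequality, both vertices of a random test are heavy with probability at least $\tau^2/4$.

The *list* of a heavy vertex $v$ consists of the labels $\alpha$ such that $\langle a,\alpha\rangle=\psi(v,a)$ whenever $(v,a)\in A$. These vectors $a$ span a space of size at least $(\tau/2)2^b$, so the list has at most $2/\tau$ members. Call a test *matched* if both its vertices are heavy and their lists contain labels $\alpha,\alpha'$ with $\pi_e(\alpha)=\pi_{e'}(\alpha')$.

Give each $v\in V$ a random label from its list. For each $w\in W$, choose a random edge $e'=(v',w)$ and a fresh random member $\alpha'$ of the list of $v'$, and give $w$ the label $\pi_{e'}(\alpha')$. Use arbitrary labels where a list is empty or undefined. The expected fraction of satisfied edges is at least $(\tau/2)^2$ times the fraction of matched tests. Hence at most a $4s/\tau^2=\tau^2/8$ fraction of the tests are matched.

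An unmatched test with two heavy vertices refutes $\psi$, and the lemma follows. □

### 2.2 The learning instance

Let $\varphi$ have size $N$, which we take to be sufficiently large. The construction depends on a function $G:\{0,1\}^d\to\{0,1\}$ with $d\le(\log N)^{O(1)}$, and on positive integers $C\le d$ and $q\le d^2$. We choose these in Section 2.4. For now we assume only the following property.

> (★) Every assignment to fewer than $C$ inputs of $G$ extends to an input on which $G=0$.

Set
$$L=\lceil\log N\rceil^2,\qquad \tau=\frac1{3d^2},\qquad M=300Ld^6,\qquad r=\lceil 5M/q\rceil,\qquad n=2^{Lqr}.$$
Then
$$5LM\le\log n\le 6LM=1800L^2d^6, \tag{1}$$
so $n$ is quasi-polynomial in $N$.

Apply Fact 2.3 with $s=\tau^4/32$, and take $N$ disjoint copies of the instance so that $|V|\ge N\ge4M$. The result has size $2^{O(\log N\log\log N)}$. Thus $|\Sigma|$, $d|U|$ and the number of tests are all at most $2^L$.

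**Masks.** Embed $[d]\times U$ in the field $\mathbb F_{2^L}$. A *seed* $\rho$ is a polynomial of degree less than $q$ over this field, and $\rho(j,y)$ denotes the first bit of its value at $(j,y)$. There are $2^{Lq}$ seeds. For a random seed, the bits $\rho(j,y)$ are uniform and $q$-wise independent. For $u\in U^d$, put
$$G_{\lambda,\rho}(u)=G\big(\chi_\lambda(u_1)\oplus\rho(1,u_1),\ \dots,\ \chi_\lambda(u_d)\oplus\rho(d,u_d)\big).$$

**Windows.** A *window* $R$ is a sequence of $M$ tests. Let $V_R$ be the set of their vertices, and let $U_R=V_R\times\mathbb F_2^b$. Note that $|U_R|\le|U|/2$. A labeling of $V_R$ is *valid* if it passes every test in $R$.

For each $v\in V$, fix a test that has $v$ as a vertex. A *random window at $u\in U^d$* begins with the $d$ tests fixed for the vertices of $u_1,\dots,u_d$. It continues with $M-d$ independent uniform tests. In particular, $u\in U_R^d$.

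**Blocks.** A *block* has one variable $X_{R,\lambda,\rho}$ for each window $R$, valid labeling $\lambda$ of $V_R$, and seed $\rho$. We use two kinds of assignment to a block.

- For $u\in U^d$, the assignment $\mathrm{pos}(u)$ sets $X_{R,\lambda,\rho}=0$ exactly when $u\in U_R^d$ and $G_{\lambda,\rho}(u)=0$.
- For a window $R$, the assignment $\mathrm{neg}(R)$ sets to $0$ exactly the variables whose first index is $R$.

A block has at most $2^{LM}\cdot2^{2LM}\cdot2^{Lq}\le2^{4LM}$ variables. By (1), $r$ blocks have at most $n$ variables. We pad to exactly $n$ with variables that equal $1$ in every example, and ignore the padding from now on.

**The distribution.** A positive example is
$$x^+=(\mathrm{pos}(u^1),\dots,\mathrm{pos}(u^r)),$$
where $u^1,\dots,u^r$ are independent and uniform in $U^d$. To obtain a negative example $x^-$, draw $x^+$, choose a uniform $i\in[r]$ and a random window $R$ at $u^i$, and replace block $i$ by $\mathrm{neg}(R)$. The labeled distribution $\mathcal D$ produces each kind with probability $1/2$.

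**LEMMA 2.5.** *Suppose that $\varphi$ is satisfiable, and let $\lambda^*$ be the restriction to $V$ of a labeling that satisfies every edge. There is a monotone DNF $f$ with $n$ terms, indexed by sequences of seeds $(\rho_1,\dots,\rho_r)$, that rejects every negative example. The term indexed by $(\rho_1,\dots,\rho_r)$ accepts $x^+$ if and only if $G_{\lambda^*,\rho_i}(u^i)=1$ for all $i$.*

PROOF. The restriction $\lambda^*_R$ of $\lambda^*$ to $V_R$ is valid for every window $R$. On one block, define
$$T_\rho=\bigwedge_R X_{R,\lambda^*_R,\rho}.$$
This conjunction rejects every $\mathrm{neg}(R)$. Each $u$ belongs to $U_R^d$ for some $R$, so $T_\rho(\mathrm{pos}(u))=G_{\lambda^*,\rho}(u)$. Let the term indexed by $(\rho_1,\dots,\rho_r)$ apply $T_{\rho_i}$ to block $i$, for every $i$. There are $2^{Lqr}=n$ such terms. □

### 2.3 Small formulas fail when there is no proof

We first show that a conjunction on one block cannot separate $\mathrm{pos}(u)$ from the negative blocks generated at $u$, except for a tiny set of tuples $u$. Step 1 below is the blockwise density argument of [GLM+16]. Step 2 uses random subsets in a manner similar to [LMM+22]. Step 3 is in the spirit of the fingerprints of the container method [BMS15, ST15].

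**LEMMA 2.6.** *Suppose that $\varphi$ is unsatisfiable, and let $c$ be any conjunction of literals on one block. Let $B_c$ be the set of $u\in U^d$ such that $c$ accepts $\mathrm{pos}(u)$, but rejects $\mathrm{neg}(R)$ with probability more than $\gamma$ over a random window $R$ at $u$. Then $|B_c|\le2^{-C}|U|^d$.*

PROOF. Suppose that $|B_c|>2^{-C}|U|^d$. If $c$ contained a negated variable with first index $R$, then $B_c$ would lie in $U_R^d$, whose density is at most $2^{-d}\le2^{-C}$. So $c$ is monotone.

*Step 1: fixing a few coordinates.* Draw $u$ uniformly from $B_c$. Choose an inclusion-maximal set $I\subseteq[d]$ for which some value $u_I^*$ satisfies
$$\Pr[u_I=u_I^*]\ge(2/|U|)^{|I|}.$$
The empty set has this property, so $I$ exists. The probability on the left is less than $2^C|U|^{-|I|}$, which gives $|I|<C$.

Let $F=[d]\setminus I$, and let $\mu$ be the distribution of $u_F$ given $u_I=u_I^*$. By maximality, for every $J\subseteq F$ the marginal $\mu_J$ gives each point probability at most $(2/|U|)^{|J|}$.

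*Step 2: a random grid meets the support of $\mu$.* Choose independent uniform elements $y_{j,a}\in U$, for $j\in F$ and $a\in[d]$. We call $y_{j,1},\dots,y_{j,d}$ *row $j$* of the grid. Each $\mathbf a\in[d]^F$ selects a point $y_{\mathbf a}=(y_{j,a_j})_{j\in F}$. Let $Z$ be the average of $|U|^{|F|}\mu(y_{\mathbf a})$ over all $\mathbf a$, so that $\mathbb E Z=1$.

If $\mathbf a$ and $\mathbf a'$ agree exactly on $J$, then
$$\mathbb E\big[|U|^{2|F|}\mu(y_{\mathbf a})\mu(y_{\mathbf a'})\big]=|U|^{|J|}\sum_{z\in U^J}\mu_J(z)^2\le2^{|J|}.$$
Two random index vectors agree in each coordinate independently with probability $1/d$. Therefore $\mathbb E Z^2\le(1+1/d)^{|F|}\le e$, and Cauchy–Schwarz gives $\Pr[Z>0]\ge1/e$.

*Step 3: a short list of partial functions.* Fix an order on the at most $d^2$ entries of the grid. For an assignment $\sigma$ to an initial segment of the entries, let $p(\sigma)=\Pr[Z>0\mid\sigma]$. If $\sigma$ is incomplete, define
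$$A_\sigma=\{y\in U:\ p(\sigma y)\ge p(\sigma)-\tau\}.$$
The values $p(\sigma y)$ lie in $[0,1]$ and average to $p(\sigma)$, so $|A_\sigma|\ge\tau|U|$.

Let $j$ be the row of the entry that follows $\sigma$. For each seed $\rho$ and bit $\beta$, define
$$\psi_{\sigma,\rho,\beta}(y)=\rho(j,y)\oplus\beta\oplus1\qquad(y\in A_\sigma).$$
There are at most $|U|^{d^2}\cdot2^{Lq}\cdot2\le2^{3Ld^2}$ such functions.

Fix any $u^*\in B_c$ that extends $u_I^*$, and draw a random window $R$ at $u^*$. Call $R$ *good* if each of these functions is refuted by some test in $R$. By Lemma 2.4, a uniform test refutes a given one with probability at least $1/(72d^4)$. Since $M-d\ge288Ld^6$,
$$\Pr[R\text{ is not good}]\le2^{3Ld^2}e^{-4Ld^2}\le\gamma.$$

*Step 4: $c$ accepts $\mathrm{neg}(R)$ for every good $R$.* Consider any variable $X_{R,\lambda,\rho}$. For $j\in I$ we have $u_j^*\in U_R$, so the bit
$$\beta_j=\chi_\lambda(u_j^*)\oplus\rho(j,u_j^*)$$
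is defined. Since $|I|<C$, property (★) supplies bits $\beta_j$ for $j\in F$ such that $G(\beta_1,\dots,\beta_d)=0$.

We now fill in the grid one entry at a time. Suppose that $\sigma$ has been chosen and the next entry is in row $j$. The labeling $\lambda$ passes a test of $R$ that refutes $\psi_{\sigma,\rho,\beta_j}$. Hence some $y\in A_\sigma\cap U_R$ satisfies
$$\chi_\lambda(y)\oplus\rho(j,y)=\beta_j,$$
and we append this $y$ to $\sigma$.

Each entry lowers $p$ by at most $\tau$. For the completed grid, $p\ge1/e-d^2\tau>0$, which means that $Z>0$. So some point $y_{\mathbf a}$ of this grid is in the support of $\mu$. The tuple $u'=(u_I^*,y_{\mathbf a})$ belongs to $B_c\cap U_R^d$, and
$$G_{\lambda,\rho}(u')=G(\beta_1,\dots,\beta_d)=0.$$
Thus $\mathrm{pos}(u')$ sets $X_{R,\lambda,\rho}$ to $0$. Since $c$ accepts $\mathrm{pos}(u')$, this variable does not occur in $c$.

This holds for every $\lambda$ and $\rho$, and $c$ is monotone, so $c$ accepts $\mathrm{neg}(R)$. By Step 3, $c$ rejects the negative block of a random window at $u^*$ with probability at most $\gamma$. This contradicts $u^*\in B_c$. □

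A single block has far more than $2^C$ variables, so Lemma 2.6 alone does not rule out hypotheses of polynomial size. As in [ABF+08], we amplify the bound by using many blocks.

**LEMMA 2.7.** *If $\varphi$ is unsatisfiable, every DNF $h$ with at most $\gamma\,n^{(\gamma C-1)/(Lq)}$ terms has error at least $1/2-3\gamma/2$ on $\mathcal D$.*

PROOF. Write a term of $h$ as $c_1\wedge\dots\wedge c_r$, where $c_i$ is on block $i$. Call $(u^1,\dots,u^r)$ *exceptional* for this term if $u^i\in B_{c_i}$ for at least $\gamma r$ indices $i$. By Lemma 2.6 and independence, this has probability at most
$$2^r2^{-\gamma Cr}=n^{-(\gamma C-1)/(Lq)}.$$
So with probability at least $1-\gamma$, the sequence is exceptional for no term of $h$.

Generate $x^-$ from $x^+$ as in the definition of $\mathcal D$. Condition on a sequence that is exceptional for no term and has $h(x^+)=1$, and fix a term that accepts $x^+$. With probability at least $1-\gamma$, the replaced block $i$ has $u^i\notin B_{c_i}$. In that case the term accepts $x^-$ with probability at least $1-\gamma$. It follows that
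$$\Pr[h(x^-)=1]\ge\Pr[h(x^+)=1]-3\gamma.$$
The error of $h$ equals $\frac12\big(1-\Pr[h(x^+)=1]+\Pr[h(x^-)=1]\big)$, which gives the bound. □

### 2.4 Answering the queries

To prove either theorem, it suffices to choose $G$, $C$ and $q$ satisfying (★) and the following two conditions.

1. As $N\to\infty$, we have $C/(Lq)=\omega\big((\log n)^{1/50}\big)$.
2. When $\varphi$ is satisfiable, the formula $f$ of Lemma 2.5 accepts every positive example. Moreover, the permitted queries on positive examples can be answered in quasi-polynomial time from the tuples that generated them, without knowledge of $\lambda^*$.

Given such a choice, we decide $\varphi$ as follows. Run the learner on $\mathcal D$ for its allotted time. Answer $0$ to every query that includes a negative example, and answer the others by condition 2. Accept if the output is a DNF with at most $n^{(\log n)^{1/50}}$ terms and error at most $1/2-\xi$. The error can be computed exactly, because $\mathcal D$ has only quasi-polynomially many outcomes.

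If $\varphi$ is satisfiable, this is a faithful simulation with target $f$, and we accept with probability at least $1/2$. If it is not, then by condition 1 and Lemma 2.7 every DNF of the permitted size has error at least $1/2-3\xi/4$, and we reject. The running time is quasi-polynomial in $N$, so $\mathrm{NP}\subseteq\mathrm{RQP}$.

For numerical queries we use a function of Ambainis [Amb06]. Its lack of short certificates was exploited in [OWZ+14], and the use of such compositions to build low-rank matrices goes back to [NW95]. We include the short proof.

**LEMMA 2.8.** *For every $\ell\ge1$ there is a Boolean function $G_\ell$ on $4^\ell$ inputs, of real degree at most $2^\ell$, that remains nonconstant whenever fewer than $3^\ell$ inputs are fixed.*

PROOF. In $\pm1$ notation, let
$$G_1(z)=\tfrac12(z_1z_2+z_2z_3+z_3z_4-z_4z_1).$$
The four signed summands have product $-1$, so $G_1$ takes values in $\{\pm1\}$.

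Fix any two inputs. If the two free inputs are adjacent on the cycle $1,2,3,4$, their product survives with a nonzero coefficient. Otherwise, one of the expressions
$$2G_1=z_1(z_2-z_4)+z_3(z_2+z_4)=z_2(z_1+z_3)+z_4(z_3-z_1)$$
shows that the restriction is nonconstant.

Let $G_{\ell+1}$ apply $G_1$ to four copies of $G_\ell$ on disjoint inputs. This at most doubles the degree. If fewer than $3^{\ell+1}$ inputs are fixed, then at most two of the copies become constant, so $G_{\ell+1}$ remains nonconstant. □

PROOF OF THEOREM 2.1. Let $\ell$ be the least integer with $4^\ell\ge L^{100}$. Take $G=G_\ell$ in $\{0,1\}$ notation, and set
$$d=4^\ell,\qquad C=3^\ell,\qquad k=\lceil d^{1/8}\rceil,\qquad q=k2^\ell.$$
Lemma 2.8 gives (★). By (1), $(\log n)^{1/50}=O(d^{0.121})$, so every permitted query has arity at most $k$. Since $\log_4(3/2)>0.29$,
$$\frac C{Lq}=\frac{(3/2)^\ell}{Lk}\ge\frac{d^{0.29}}{d^{0.01}\cdot2d^{0.125}}=\frac{d^{0.155}}2.$$
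This proves condition 1.

For condition 2, consider a query on $\kappa\le k$ positive examples, where example $a$ was generated from $(u^{a,1},\dots,u^{a,r})$. By Lemma 2.5, the correct answer is
$$\prod_{i=1}^r\ \sum_\rho\ \prod_{a=1}^\kappa G_{\lambda^*,\rho}(u^{a,i}). \tag{2}$$
The innermost product is a polynomial of degree at most $k2^\ell=q$ in the bits
$$z(j,y)=\chi_{\lambda^*}(y)\oplus\rho(j,y),$$
and its coefficients do not depend on $\lambda^*$. For a random seed, these bits are uniform and $q$-wise independent, whatever the function $\chi_{\lambda^*}$ is. The average of the polynomial over the seeds therefore equals its expectation on fully independent uniform bits.

Consequently (2) is unchanged if $\chi_{\lambda^*}$ is replaced by the zero function. We can then evaluate it by enumerating the $2^{Lq}$ seeds. For $\kappa=1$ it equals $n(\mathbb E\,G)^r>0$, so $f$ accepts every positive example. □

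PROOF OF THEOREM 2.2. Let $G$ be the AND of $C=L^3$ ORs on disjoint sets of $L$ inputs each. Thus $d=L^4$, and we take $q=L$. Fixing fewer than $C$ inputs leaves some OR untouched, so (★) holds. By (1), $(\log n)^{1/50}=O(L^{0.52})$, whereas $C/(Lq)=L$. This proves condition 1.

Fix a positive example and choose a term of $f$ at random. By $L$-wise independence, each of the $rC$ ORs that determine its value is false with probability $2^{-L}$. So the example falsifies at most an $rC2^{-L}$ fraction of the terms. This fraction is less than $2^{-L/2}$, because $rC=L^{O(1)}$.

Hence any set of at most $2^{L/2}$ positive examples satisfies a common term. In particular, $f$ accepts every positive example. Since $2^{(\log n)^{1/50}}\le2^{L/2}$, the answer to every permitted query on positive examples is yes. □

## 3. LEARNING DNF FROM PAIRS: POSITIVE RESULTS

### 3.1 The Rank-Halving Method

Our method adapts the protocol of Lovász and Saks [LS93] for a low-rank matrix whose zeros are covered by few rectangles. Here the matrix has a row for each positive example and a column for each term. Every literal gives an all-zero rectangle, consisting of the examples that falsify it and the terms that contain it. The learner does not know the matrix, but we will see that its column space is enough.

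Let $X$ be the set of positive examples in the sample, and let $\Phi_{x,i}=T_i(x)$ for $x\in X$. Queries of arity two reveal $\Phi\Phi^{\mathsf T}$. This matrix has the same column space $H_0\subseteq\mathbb R^X$ as $\Phi$. So $H_0$ is known, has dimension at most $t$, and contains the restriction to $X$ of every target term.

The following procedure takes a set $A\subseteq X$ and a subspace $H\subseteq\mathbb R^A$.

**Cover**$(A,H)$

1. If $\dim H=0$, return.
2. For each literal $z$, let $A_z$ be the set of examples in $A$ that falsify $z$. Consider the restriction map $H\to\mathbb R^{A_z}$. Call $z$ *narrow* if the image has dimension at most $(\dim H)/2$, and *wide* otherwise.
3. Output the set of examples in $A$ that satisfy every narrow literal.
4. For each narrow $z$, call Cover on $A_z$ and the image of the map.
5. For each wide $z$, call Cover on $A$ and the kernel of the map.

**LEMMA 3.1.** *Cover$(X,H_0)$ outputs at most $2(2n)^{\lfloor\log t\rfloor}$ sets. For every target term $T$ and every $x\in X$ with $T(x)=1$, some output set contains $x$ and consists entirely of examples that satisfy $T$.*

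PROOF. The dimensions of the image and the kernel sum to $\dim H$, so each recursive call at least halves the dimension. Only calls at depth at most $\lfloor\log t\rfloor$ produce output, and each makes $2n$ further calls. This gives the bound.

We prove the second claim by induction on $\dim H$, for every call with $x\in A$ and $T|_A\in H$. Since $T(x)=1$, such a call has $\dim H>0$. There are three cases.

- If $x$ falsifies a narrow literal $z$, then $x\in A_z$ and $T|_{A_z}$ lies in the image. We apply induction to the call in step 4.
- If $T$ contains a wide literal $z$, then $T$ vanishes on $A_z$, so $T|_A$ lies in the kernel. We apply induction to the call in step 5.
- Otherwise $x$ belongs to the set output in step 3. Every literal of $T$ is narrow, so every member of that set satisfies $T$. □

### 3.2 Positive Results

**THEOREM 3.2.** *Under any distribution, with numerical queries of arity two, $t$-term DNF can be learned by a DNF with at most $s=2(2n)^{\lfloor\log t\rfloor}$ terms, in time polynomial in $s$, $n$, $1/\epsilon$ and $\log(1/\delta)$.*

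PROOF. Draw $O((sn+\log(1/\delta))/\epsilon)$ examples and run Cover$(X,H_0)$. Form the most specific conjunction of each nonempty output set. Discard those that accept a negative example in the sample, and return the OR of the rest.

If every member of a set satisfies a target term, its most specific conjunction implies that term and is not discarded. By Lemma 3.1, the hypothesis is therefore consistent with the sample and has at most $s$ terms. The Occam bound gives the error guarantee.

Every subspace that arises has the form $\{v|_A:v\in H_0,\ v|_Y=0\}$ for known sets $A,Y\subseteq X$. Thus each call can be carried out in polynomial time by Gaussian elimination on the original query answers. □

## 4. MORE POWERFUL QUERIES

Theorem 5.1 of [YBC13] obtains a $t$-term hypothesis from queries of unbounded arity. With counts, logarithmic arity is enough. We use the halving argument that isolates one of $t$ binary vectors by $\log t$ coordinates, familiar from witness sets and partial identification [KLRS96, WY12].

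**THEOREM 4.1.** *Under any distribution, with numerical queries of arity $\lfloor\log t\rfloor+2$, $t$-term DNF can be learned by $t$-term DNF in time polynomial in $n$, $t$, $1/\epsilon$ and $\log(1/\delta)$.*

PROOF. Draw $O((tn+\log(1/\delta))/\epsilon)$ examples, and let $X$ be the set of positive ones. The *trace* of a term is the subset of $X$ that satisfies it. We recover all nonempty traces, with their multiplicities.

Let $K'(Q)$ be $K(Q)$ minus the contribution of the traces recovered so far. For $P,Z\subseteq X$ with $P\ne\emptyset$, put
$$c(P,Z)=\sum_{Y\subseteq Z}(-1)^{|Y|}K'(P\cup Y).$$
By inclusion–exclusion, this counts the unrecovered terms that are satisfied by every member of $P$ and by no member of $Z$. While some $x\in X$ has $K'(\{x\})>0$, perform the following round.

1. Set $P=\{x\}$ and $Z=\emptyset$.
2. While some $y\in X$ has $0<c(P\cup\{y\},Z)<c(P,Z)$, add $y$ to whichever of $P$ and $Z$ gives the smaller new count.
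3. Record the trace $\{y\in X:c(P\cup\{y\},Z)>0\}$, with multiplicity $c(P,Z)$.

Each iteration of step 2 keeps the count positive and at least halves it, so there are at most $\lfloor\log t\rfloor$ iterations. Every query therefore has arity at most $\lfloor\log t\rfloor+2$, and each count takes at most $t$ queries. When step 2 ends, the counted terms agree on all of $X$, so step 3 records their common trace correctly. There are at most $t$ rounds.

Return the OR of the most specific conjunctions of the recorded traces. Each conjunction implies a target term, and together they cover $X$. The hypothesis is thus a consistent DNF with at most $t$ terms, and the Occam bound applies. □

Combining this with Theorem 2.1 answers our opening question up to the exponent.

**COROLLARY 4.2.** *Polynomial-time proper learning of $n$-term DNF under arbitrary distributions is possible with numerical queries of arity $\lfloor\log n\rfloor+2$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, it is impossible with arity $(\log n)^{1/50}$.*

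## 5. OPEN QUESTIONS

- Is $n^{\Theta(\log n)}$ the right hypothesis size for pairs, and is $\Theta(\log n)$ the right arity for polynomial size? Our lower bound loses both in the length of a window and in the gap between degree and certificate size in Lemma 2.8.
- Can polynomial-time proper learning from pairs be ruled out assuming only $\mathrm{NP}\ne\mathrm{RP}$?
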